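\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\setlist[enumerate]{leftmargin=2em,itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CKA}{\operatorname{CKA}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\textbf{Wide LeJEPAs Learn One Representation Without a Spectral Gap}\\[2pt]
\large A Convergence Theorem for Lossy Views and Local Minima}
\author{Claude}
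\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proof of the Platonic Representation Hypothesis (PRH) for Joint-Embedding Predictive Architectures (JEPAs) assumes that minimizers are unique up to rotation. That premise holds for whitened encoders with a spectral gap. The supporting experiments instead train LeJEPA on lossy views, and for LeJEPA exact uniqueness is false. We prove a convergence theorem for the LeJEPA objective itself. Let $k$ be the width, $\lambda$ the regularization weight, and $\delta=\lambda^{-1/5}+\lambda/k$. For every positive-pair law in which no view has probability above $1/k$, all nearly optimal encoders approach one kernel, the solution of a convex program. Every local minimizer with bounded outputs is within $O(\delta)$ of the global infimum. Any two such minimizers have centered kernel alignment at least $1-O(\delta/\Delta)$, where $\Delta$ is the rise in the program's value when $\lambda$ doubles. The constants do not depend on the world, and the threshold $k\asymp\lambda$ is sharp. Across modalities, misalignment is bounded by the loss saved by observing both together. For same-state pairs and large $\lambda$ the kernel is proportional to $e^{\mathrm{PMI}}-1$, where PMI is the pointwise mutual information of two views. In that limit the scene embeddings of two lossy modalities agree up to a rotation if and only if the modalities confuse world states in the same way.
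\end{abstract}

\section{Introduction}\label{sec:intro}

Take a scene with $n$ binary attributes, and let a caption mention a random half of them. Train two encoders of width $k\approx n^{3/2}$ on pairs of captions of one scene. The views are lossy, the positives are same-state, and the width is far below the number of states, $d_z=2^n$. There is no spectral gap at $k$.

The outcome depends on the objective. Under hard whitening, two global minimizers can have centered kernel alignment (CKA) $n/k$, which tends to $0$. Under LeJEPA, with a suitable regularization weight of order $n$, any two \emph{local} minimizers with bounded outputs have CKA at least $1-O(n^{-1/5})$, which tends to $1$. The second statement is one instance of a theorem that uses no structure of the world.

The PRH asserts that separately trained representations converge with scale \cite{huh2024}. Balestriero and LeCun \cite{balestriero2026} derive agreement up to a rotation for JEPAs from injective renderings, shared positives, and uniqueness of minimizers. They prove uniqueness for whitening under a spectral gap. For LeJEPA \cite{lejepa2025}, which their experiments use, they leave it as an assumption. Li \cite{li2026} shows that same-state pairs make the whitening premise unsatisfiable for $k<d_z-1$ and notes that captions are not injective, so the theorem misses its own evidence. Xu \cite{xu2026} shows that exact uniqueness fails for LeJEPA's soft objective. What has been missing is a positive theorem for that objective on such views.

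We give one, in four claims. Following \cite{li2026}, the label L0 marks a statement proved for the population objective.
\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\footnotesize
\textbf{C1 (L0).} For $1\ll\lambda\ll k$, excess LeJEPA loss controls the distance to a single kernel, uniformly over worlds and positive-pair laws. No spectral gap or injectivity is needed. For $k\ll\lambda$ the conclusion fails.\\
\textbf{C2 (L0).} In the same regime every local minimizer with bounded outputs is nearly a global minimizer, so C1 applies to it.\\
\textbf{C3 (L0).} Encoders trained separately on two lossy modalities agree up to the loss that a joint observer would save.\\
\textbf{C4 (L0).} For same-state pairs and large $\lambda$, the learned kernel is a multiple of $e^{\mathrm{PMI}}-1$. This gives the exact limiting best-rotation residual between the scene embeddings of two modalities.
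\end{minipage}}
\end{center}

The positive results we know for nonlinear LeJEPA encoders rely on special worlds. Klindt, LeCun and Balestriero \cite{klindt2026} treat Gaussian latents, an exact Gaussian constraint, and width equal to the latent dimension. Wang and Gao \cite{wang2026} allow unequal correlations, and Nicollier et al.\ \cite{nicollier2026} match the target distribution to a latent manifold. These results concern global or nearly global optima. For contrastive losses with unit-norm features, convexity in the Gram matrix is a known route to uniqueness \cite{awasthi2022}. LeJEPA leaves the norms free, and its loss contains a term that is concave in the squared norms. Most of our work goes into that term.

Three questions organize the paper. \textbf{(Q1) Does LeJEPA select one representation?} It does once the width exceeds the weight by a large factor (Section~\ref{sec:q1}). \textbf{(Q2) Is a local minimum enough?} It is, for bounded outputs (Section~\ref{sec:q2}). \textbf{(Q3) When do two modalities agree?} We give a general sufficient condition and, for a fixed world, an exact criterion (Section~\ref{sec:q3}). Section~\ref{sec:changes} discusses consequences and limits. The longer proofs are in Appendix~\ref{app:proofs}.

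\section{Question 1: Does LeJEPA select one representation?}\label{sec:q1}

This section introduces a convex program and shows that it governs wide LeJEPA. Two examples then show when the resulting bound has content.

\subsection{The objective and its convex limit}
\paragraph{Notation.}
A view $X$ takes values in a standard Borel space $\cX$ and has law $\mu$. Positive pairs $(X,X')$ have a symmetric law $\pi$ with marginals $\mu$, and $Tg(x)=\E_\pi[g(X')\mid X=x]$. The pairs are \emph{same-state} if $X$ and $X'$ are conditionally iid given a world state $Z\sim p$, also standard Borel. Under plain $\E$ the two views are independent. A prime on a function of the view means evaluation at $X'$, and $\E'$ integrates over $X'$ only.

A kernel $H(x,x')$ is identified with its integral operator on $L^2(\mu)$. We write $\|H\|=(\E H^2)^{1/2}$ for its Hilbert--Schmidt norm, $\|H\|_{\op}$ and $\|H\|_1$ for its operator and trace norms, and $H^c$ for $H$ centered in both variables. For $v:\cX\to\ell^2$ put $H_v=\ip v{v'}$ and $\Sigma(v)=\E vv^\top$; these have the same nonzero eigenvalues. As in \cite{kornblith2019},
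\[
\CKA(v_1,v_2)=\frac{\E[H^c_{v_1}H^c_{v_2}]}{\|H^c_{v_1}\|\,\|H^c_{v_2}\|}\in[0,1],
\]
with the value $0$ if the denominator vanishes.

An encoder is any measurable $f:\cX\to\R^k$. Its direction is $\hat f=f/|f|$, taken to be a fixed unit vector where $f=0$, and its cosine kernel is $K_f=H_{\hat f}$. The population LeJEPA objective \cite{lejepa2025} is
\begin{equation}\label{eq:loss}
\cL(f)=\frac1k\,\E_\pi|f-f'|^2+\lambda\,\E_\theta\int\bigl|\E e^{i\xi\ip\theta f}-e^{-\xi^2/2}\bigr|^2\,w(d\xi),
\end{equation}
where $\theta$ is uniform on the unit sphere of $\R^k$. The second term is SIGReg. Implementations multiply it by the batch size, so $\lambda$ grows with the batch. The excess loss of $f$ is $\eps(f)=\cL(f)-\inf\cL$.

\paragraph{Standing assumptions.}
The frequency weight $w$ is a probability measure with all moments finite. The law $\omega$ of $s=\xi^2/2$ under $w$ has at least two positive points in its support. This covers the Gaussian weight and the quadrature grids used in practice. We assume that $k\ge2$, that $1\le\lambda\le k$, and that no single view has probability above $1/k$. We put
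\[
\delta=\lambda^{-1/5}+\lambda/k .
\]
The positive constants $c,C$ may change from line to line. They depend only on $w$ and, in statements about local minimizers, on the output bound $B$. They never depend on the world or on $\pi$.

\paragraph{The convex program.}
Define
\[
\kappa(y)=\int e^{-sy}\,\omega(ds),\qquad
\phi(y)=\kappa(2-2y)-\kappa(2)=\sum_{j\ge1}\phi_jy^j,\qquad
\phi_j=\int\frac{(2s)^j}{j!}e^{-2s}\,\omega(ds).
\]
Thus $\phi_j>0$ and $\sum_j\phi_j\le1$. For the standard Gaussian weight, $\kappa(y)=(1+y)^{-1/2}$. Over maps $v:\cX\to\ell^2$ with $|v|\le1$, put
\begin{equation}\label{eq:program}
J_\lambda(v)=2-2\,\E_\pi H_v+\lambda\,\E\phi(H_v),\qquad
\ell_\lambda=\inf_vJ_\lambda(v),\qquad
\Delta=\ell_{2\lambda}-\ell_\lambda .
\end{equation}
Since $\E H_v^j=|\E v^{\otimes j}|^2\ge0$ and $|H_v|\le1$,
\begin{equation}\label{eq:phi}
\phi_2\|H_v\|^2\le\E\phi(H_v)\le\phi_1|\E v|^2+\|H_v\|^2 .
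\end{equation}
In particular $\ell_\lambda$ is nondecreasing in $\lambda$ and lies in $[0,2]$.

\begin{theorem}[One kernel, L0]\label{thm:kernel}
There is a kernel $K^\star$, depending only on $\pi$, $\lambda$ and $w$, such that every encoder $f$ satisfies
\begin{equation}\label{eq:main}
\cL(f)\ge\ell_\lambda+c\lambda\|K_f-K^\star\|^2-C\delta .
\end{equation}
Moreover $\inf\cL\le\ell_\lambda+\delta$, and hence $\lambda\|K_f-K^\star\|^2\le C(\eps(f)+\delta)$. The size of the limit satisfies $\lambda\|(K^\star)^c\|^2\ge\Delta-C\lambda^{-1/2}$.
\end{theorem}

In words: on the scale $\lambda\|\cdot\|^2$, the common kernel has size at least about $\Delta$, and an encoder can deviate from it only by its excess loss plus $\delta$. The quantity $\Delta$ takes the place of the spectral gap. It measures how strongly the two terms of the objective compete.

\begin{corollary}[Agreement up to a rotation, L0]\label{cor:cka}
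Let $f_1,f_2$ be encoders and put $e=\eps(f_1)+\eps(f_2)+\delta$. If $\Delta>0$, then for some $Q\in O(k)$,
\begin{equation}\label{eq:cka}
1-\CKA(\hat f_1,\hat f_2)\le\frac{Ce}{\Delta},\qquad
\frac{\|\Sigma(\hat f_1-Q\hat f_2)\|_F^2}{\|\Sigma(\hat f_1)\|_F^2+\|\Sigma(\hat f_2)\|_F^2}\le\frac{Ce}{\Delta}.
\end{equation}
\end{corollary}
\begin{proof}
Write $K_{f_m}=U_mU_m^*$, where $U_m:\R^k\to L^2(\mu)$ is $b\mapsto\ip b{\hat f_m}$. Rotate $f_2$ so that $U_1^*U_2$ is symmetric and positive semidefinite, and put $U_\pm=U_1\pm U_2$. Then $U_+^*U_-$ is symmetric and $U_+^*U_+\succeq U_-^*U_-$. As in \cite{ge2017},
\[
2\|K_{f_1}-K_{f_2}\|^2=\tr(U_-^*U_-U_+^*U_+)+\tr\bigl((U_+^*U_-)^2\bigr)\ge\|U_-^*U_-\|_F^2=\|\Sigma(\hat f_1-\hat f_2)\|_F^2 .
\]
So both left sides in \eqref{eq:cka} are at most $4$, and we may assume that $\Delta/e$ exceeds a large constant. Theorem~\ref{thm:kernel} then gives $\lambda\|K_{f_m}\|^2\ge\lambda\|K^c_{f_m}\|^2\ge\Delta/8$ and $\lambda\|K_{f_1}-K_{f_2}\|^2\le Ce$. This proves the second bound. The first follows from $1-\CKA\le\|K_{f_1}-K_{f_2}\|^2/(2\|K^c_{f_1}\|\|K^c_{f_2}\|)$.
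\end{proof}

The residual is measured in Frobenius norm, which weights directions by their variance. Low-variance directions may still carry nuisance, as Xu \cite{xu2026} shows they sometimes must.

\subsection{The bound has content far below \texorpdfstring{$d_z$}{dz}}
The corollary is informative when $\Delta\gg\delta$. The values of $\Delta$ along doublings of $\lambda$ telescope, so it suffices to see $\ell_\lambda$ rise over a short range. We carry this out for the opening example.

\begin{proposition}[Partial captions, L0]\label{prop:caption}
Let $n\ge8$ be even and let $Z$ be uniform on $\{\pm1\}^n$. Let $X\in\{0,\pm1\}^n$ keep a uniformly random half of the coordinates of $Z$, and use same-state pairs. Then $\Delta\ge c$ for some $\lambda\in[n/8,Cn]$. For $n\le k\le n+\frac12\binom n2$, the hard-whitening objective has two global minimizers with $\CKA=n/k$.
\end{proposition}
\begin{proof}
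The nonzero eigenvalues of $T$ belong to the monomials $\prod_{i\in I}X_i$, and the eigenvalue is the probability that the view keeps $I$. It equals $1/2$ in degree one, lies below $1/4$ in degree two, and is smaller still in higher degrees. Hence the $n$ linear monomials and any $k-n$ quadratic ones, after normalization, minimize the whitened objective. Two disjoint choices give $\CKA=n/k$.

For $v=X/\sqrt{n/2}$ we have $\E v=0$, $\E_\pi H_v=1/2$ and $\|H_v\|^2=1/n$. By \eqref{eq:phi}, $\ell_{n/8}\le9/8$. For arbitrary $|v|\le1$, the spectrum gives $\E_\pi H_v=\tr(TH_v)\le\sqrt{n+1}\,\|H_v\|+1/4$, so $\ell_\lambda\ge3/2-(n+1)/(\phi_2\lambda)$. Thus $\ell_\lambda$ rises from at most $9/8$ to at least $11/8$ within a bounded number of doublings.
\end{proof}

In this world a width $k\gg\log d_z$ is enough for convergence.

\subsection{The width threshold is sharp}
Li's degeneracy returns when the encoder is too narrow. In the next statement we drop the assumption $\lambda\le k$.

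\begin{proposition}[Narrow encoders, L0]\label{prop:narrow}
Let $Z$ be uniform on $d_z\ge2$ states. Let two modalities observe $(Z,N_1)$ and $(Z,N_2)$, with independent nuisances uniform on $[0,1]$, and use same-state pairs. Then $\Delta\ge c$ for some $\lambda\in[d_z,Cd_z]$. Yet for every encoder $f_1$ of the first modality, some relabeling of the states gives an encoder $f_2$ of the second with the same loss and $\CKA(\hat f_1,\hat f_2)\le k/(d_z-1)$.
\end{proposition}
\begin{proof}
One-hot encoding gives $\ell_{d_z}\le1$. Since $T$ is a projection of rank $d_z$, \eqref{eq:phi} gives $\ell_\lambda\ge2-d_z/(\phi_2\lambda)$. The first claim follows by telescoping. Let $G$ be the centered kernel of $\E[\hat f_1\mid Z]$ on $L^2(p)$. The numerator of the CKA is the inner product of $G$ with its relabeled copy. Its mean over all relabelings is $(\tr G)^2/(d_z-1)$. The denominator is $\|K^c_{f_1}\|^2\ge(\tr K^c_{f_1})^2/k\ge(\tr G)^2/k$.
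\end{proof}

So with $\Delta$ bounded below and $\lambda\to\infty$, alignment of nearly optimal encoders always tends to $1$ if $k/\lambda\to\infty$, and it can tend to $0$ if $k/\lambda\to0$.

\section{Question 2: Is a local minimum enough?}\label{sec:q2}

This section removes the assumption that training reaches a nearly optimal loss. Fix $B>1$ and let $\mathcal F_B$ be the set of encoders with $|f|^2\le Bk$ everywhere. The Gaussian target has $\E|f|^2=k$. A \emph{bounded local minimizer} is an $f\in\mathcal F_B$ that minimizes $\cL$ over some sup-norm neighborhood of $f$ in $\mathcal F_B$. An unconstrained local minimizer that lies in $\mathcal F_B$ qualifies. When $\cX$ is finite, as for a training set, bounded local minimizers exist by compactness.

\begin{theorem}[No bad bounded local minima, L0]\label{thm:local}
Every bounded local minimizer $f$ satisfies
\[
\eps(f)\le C\delta,\qquad
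\lambda\|K_f-K^\star\|^2+\lambda\bigl\|\tfrac1kH_f-K^\star\bigr\|^2\le C\delta .
\]
Consequently, if $\Delta>0$, any two bounded local minimizers satisfy
\[
\CKA(f_1,f_2)\ \ge\ 1-C\,\frac{\lambda^{-1/5}+\lambda/k}{\Delta}.
\]
\end{theorem}

The excess $\eps(f)$ is measured against all encoders, bounded or not. The proof uses only the first- and second-order optimality conditions.

The argument has three parts. Averaging the second-order condition over the $k$ output directions shows that $f$ is nearly optimal among all maps with the same norms, in any dimension. The optimality conditions also bound the second moment of $f$ in each direction by $Ck/\lambda$, and this makes the net radial force small. Finally, the radial part of SIGReg has no spurious equilibria: its force changes sign at most once, from outward to inward. A quantitative form of this fact (Lemma~\ref{lem:radial}) concentrates $|f|^2$ near $k$, where the problem is convex.

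\section{Question 3: When do two modalities agree?}\label{sec:q3}

This section compares encoders that never see each other's modality. Modality $m\in\{1,2\}$ draws a view $X_m$ from the state $Z$ through an arbitrary channel.

\subsection{A sufficient condition in every world}
Suppose both modalities form positives from the same symmetric law of state pairs $(Z,Z')$, observing the two states independently. Same-state pairs are the case $Z'=Z$. The \emph{joint modality} observes $(X_1,X_2)$. Write $\ell^{(1)},\ell^{(2)},\ell^{(12)}$ for the three values of $\ell_\lambda$, and $\Delta^{(12)}$ for the joint value of $\Delta$. The \emph{gain from joint observation} is
\[
\mathcal G=(\ell^{(1)}-\ell^{(12)})+(\ell^{(2)}-\ell^{(12)})\ge0 .
\]

\begin{corollary}[Separately trained modalities, L0]\label{cor:cross}
Let $f_m$ be an encoder of modality $m$, with excess loss $\eps(f_m)$ in that modality. Over paired views, \eqref{eq:cka} holds with $\Delta=\Delta^{(12)}$ and $e=\mathcal G+\eps(f_1)+\eps(f_2)+\delta$. For bounded local minimizers one may take $e=\mathcal G+\delta$.

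The gain vanishes if $X_m=g_m(Y,N_m)$ with $g_m$ injective, where the content $Y$ is drawn from $Z$ through any channel and the nuisances $N_m$ are drawn afresh for each view, independently of everything else.
\end{corollary}
\begin{proof}
Regard $f_m$ as an encoder of the joint view. Its loss is unchanged, so by Theorem~\ref{thm:kernel} its excess there is at most $\eps(f_m)+\ell^{(m)}-\ell^{(12)}+C\delta$. Apply Corollary~\ref{cor:cka} and Theorem~\ref{thm:local}. In the last case, replacing $v$ by $\E[v\mid Y]$ preserves $\E_\pi H_v$ and, by Jensen's inequality, does not increase $\E\phi(H_v)$. All three infima therefore equal the infimum over functions of $Y$.
\end{proof}

The case $Y=Z$ is the good-view model of \cite{balestriero2026}. The corollary gives an approximate form of its conclusion for LeJEPA, with no uniqueness premise.

\subsection{An exact criterion for a fixed world}
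For a fixed world, $\Delta$ eventually decays as $\lambda$ grows, and a finer estimate is needed. In that regime the kernel can be computed. Use same-state pairs. Assume that the posterior of $Z$ given $X=x$ has a density $q_x$ with respect to $p$, and that
\begin{equation}\label{eq:Lambda}
\|q_x\|^2_{L^2(p)}\le\Lambda\quad\text{for all }x .
\end{equation}
Every channel on a finite world satisfies this with $\Lambda=1/\min_zp(z)$. The density of $\pi$ with respect to $\mu\otimes\mu$ is then $t(x,x')=\ip{q_x}{q_{x'}}=e^{\mathrm{PMI}(x,x')}$.

\begin{theorem}[The limit kernel, L0]\label{thm:pmi}
Under \eqref{eq:Lambda}, if $\lambda\ge C\Lambda$, then every encoder satisfies
\[
\bigl\|\phi_2\lambda K_f-(t-1)\bigr\|^2\le C\Bigl(\lambda\,\eps(f)+\frac{1+\Lambda\|t-1\|^2}{\lambda}+\frac{\lambda^2}{k}\Bigr).
\]
\end{theorem}

Huh et al.\ \cite{huh2024} proposed a PMI kernel as the endpoint of convergence, and $t$ is the known target of contrastive losses \cite{haochen2021,johnson2023}. LeJEPA reaches the same kernel up to an affine change. The frequency weight affects only the scale $\phi_2$.

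Let $A\varphi(x)=\E[\varphi(Z)\mid X=x]$, so that $T=AA^*$. The operator $A^*A$ draws a view and then redraws the state from its posterior. Call its centered part $S=A^*A-\one\otimes\one$ the \emph{confusion operator} of the modality. The \emph{scene embedding} of an encoder is $h(z)=\E[\hat f(X)\mid Z=z]$.

\begin{corollary}[Exact residual, L0]\label{cor:exact}
Fix two modalities that satisfy \eqref{eq:Lambda} and whose view laws have no atoms. Let $\lambda\to\infty$, $k/\lambda^2\to\infty$ and $\lambda\,\eps(f_m)\to0$. Then $\phi_2\lambda\,\E|h_m|^2\to\|S_m\|^2$ and
\[
\phi_2\lambda\min_{Q\in O(k)}\E|h_1-Qh_2|^2\ \longrightarrow\ \|S_1\|^2+\|S_2\|^2-2\|S_1S_2\|_1 .
\]
The limit is zero if and only if $S_1=S_2$.
\end{corollary}
\begin{proof}
The kernel of $h_m$ on $L^2(p)$ is $G_m=A_m^*K_{f_m}A_m$, and $A_m^*(t_m-1)A_m=S_m^2$. H\"older's inequality for Schatten norms and Theorem~\ref{thm:pmi} give
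\[
\|\phi_2\lambda G_m-S_m^2\|_1\le\|t_m\|\,\|\phi_2\lambda K_{f_m}-(t_m-1)\|\to0 .
\]
The Powers--St\o rmer inequality $\|G^{1/2}-\tilde G^{1/2}\|^2\le\|G-\tilde G\|_1$ for positive operators \cite{powers1970} yields $(\phi_2\lambda G_m)^{1/2}\to S_m$ in Hilbert--Schmidt norm. The best-rotation residual equals $\tr G_1+\tr G_2-2\|G_1^{1/2}G_2^{1/2}\|_1$, which gives the limit. This expression is the square of the Bures--Procrustes metric \cite{masarotto2019}. The limit therefore vanishes exactly when $S_1^2=S_2^2$, that is, when $S_1=S_2$.
\end{proof}

In words: two runs on one modality always converge to the same scene embedding. Two modalities do so exactly when they mistake each state for each other state with the same probability.

\subsection{The ledger of premises}
Table~\ref{tab:ledger} lists the premises of the earlier proof and their replacements.

\begin{table}[ht]
\centering\small
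\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.26\linewidth}>{\raggedright\arraybackslash}p{0.42\linewidth}>{\raggedright\arraybackslash}p{0.25\linewidth}@{}}
\toprule
Premise in \cite{balestriero2026} & Replacement & Statement\\
\midrule
Uniqueness up to rotation & proved approximately for SIGReg when $1\ll\lambda\ll k$ & Theorem~\ref{thm:kernel}\\
Spectral gap & $\Delta\gg\delta$; for a fixed world satisfying \eqref{eq:Lambda}, nothing & Corollaries~\ref{cor:cka} and~\ref{cor:exact}\\
Global optimum & bounded local minimum, or small excess loss & Theorems~\ref{thm:kernel} and~\ref{thm:local}\\
Injective renderings & small gain $\mathcal G$; for a fixed world, $S_1=S_2$ & Corollaries~\ref{cor:cross} and~\ref{cor:exact}\\
Finite world & any world, with uniform constants & Theorems~\ref{thm:kernel} and~\ref{thm:local}\\
\bottomrule
\end{tabular}
\caption{What each premise becomes for the LeJEPA objective.}\label{tab:ledger}
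\end{table}

\section{What this changes for the PRH and LeJEPA}\label{sec:changes}

\textbf{What is now proved.} Convergence with scale holds for the LeJEPA objective with nonlinear encoders, lossy views and same-state positives. The width must be large compared with the regularization weight, and it can be logarithmic in the number of states up to a slowly growing factor. Scale does not erase differences between modalities: Corollary~\ref{cor:exact} computes the residual that remains.

\textbf{Relation to the negative results.} Xu's counterexamples to exact uniqueness stand. Theorem~\ref{thm:kernel} bounds how far apart distinct minimizers can be. Li's objection also stands for lossless views, by Proposition~\ref{prop:narrow}. In that example $\Delta\le2\lambda/d_z$, so our bound rightly says nothing for $k<d_z$. In Proposition~\ref{prop:caption} it is the information missing from each view that selects a representation.

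\textbf{What is not covered.} We work with the population objective, an identity predictor and unrestricted encoders. Local minima are taken in function space, not in the parameters of a network, and Theorem~\ref{thm:local} needs bounded outputs. Theorem~\ref{thm:pmi} needs a smaller excess loss than Theorem~\ref{thm:local} supplies. The exact Gaussian constraint, $\lambda=\infty$ at fixed $k$, lies outside our regime. We have not computed the constants and do not claim that the exponent $1/5$ is optimal, so the bounds are not numerical guarantees for published runs.

\textbf{Sources.} The description of sliced Gaussianity tests as kernel discrepancies, and their large-dimension limit, appear in \cite{knop2020,kerjepa2025}. The principle that Gaussian projections reflect concentrated norms and nearly orthogonal samples goes back to Diaconis and Freedman \cite{diaconis1984}. Averaging second-order conditions to obtain an $O(1/k)$ guarantee follows the treatment of low-rank semidefinite programs by Mei, Misiakiewicz, Montanari and Oliveira \cite{mei2017}. The sign-change argument in Lemma~\ref{lem:radial} is a form of Descartes' rule for Laplace transforms.

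\appendix
\small
\section{Proofs}\label{app:proofs}

We first pass to infinite width and separate norms from directions. We then prove the three theorems in order. Throughout, $\eta=\lambda/k\le1$, and the norm of a scalar function on $\cX$ is its $L^2(\mu)$ norm.

\subsection{Norms and directions}
For $u:\cX\to\ell^2$ put $r=|u|$, $a=r^2$ and $D=|u-u'|^2$. An encoder corresponds to $u=f/\sqrt k$. Let $\Omega_k(y)=\E\cos(\sqrt{ky}\,\theta_1)$. Expanding the square in \eqref{eq:loss} gives
\begin{equation}\label{eq:finitek}
\cL(f)=\E_\pi D+\lambda\bigl[\E\kappa_k(D)-2\E\bar\kappa_k(a)+\kappa(2)\bigr],
\end{equation}
where $\kappa_k(y)=\int\Omega_k(2sy)\,d\omega$ and $\bar\kappa_k(y)=\int e^{-s}\Omega_k(2sy)\,d\omega$. The total variation distance between the law of $\sqrt k\theta_1$ and $N(0,1)$ is $O(1/k)$ \cite{diaconis1987}. Hence $|\Omega_k(y)-e^{-y/2}|\le C/k$ for all $y\ge0$. The series $\Omega_k(y)={}_0F_1(;k/2;-ky/4)$ gives $\Omega_k'(y)=-\frac12\Omega_{k+2}(ky/(k+2))$. Therefore, uniformly in $y\ge0$,
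\begin{equation}\label{eq:compare}
|\kappa_k^{(j)}(y)-\kappa^{(j)}(y)|+|\bar\kappa_k^{(j)}(y)-\kappa^{(j)}(1+y)|\le C/k\quad(j=0,1),\qquad|\kappa_k''(y)|\le C .
\end{equation}
In particular
\begin{equation}\label{eq:wide}
|\cL(f)-\cL_\infty(u)|\le C\eta,\qquad\text{where}\quad
\cL_\infty(u)=\E_\pi D+\lambda\bigl[\E\kappa(D)-2\E\kappa(1+a)+\kappa(2)\bigr].
\end{equation}
Encoders of infinite loss satisfy all our lower bounds trivially and are ignored.

For any $r:\cX\to[0,\infty)$ and any $v$ with $|v|\le1$, define
\begin{gather*}
\zeta(s)=\E e^{-sr^2}-e^{-s},\qquad \Xi(r)=\|\zeta\|_\omega^2=\int\zeta^2\,d\omega,\qquad
\rho=\min(1,|r-1|),\qquad\sigma=\|\rho\|,\\
\Psi(r,v)=\E\bigl[\kappa(r^2+r'^2-2rr'H_v)-\kappa(r^2+r'^2)\bigr]
=\sum_{j\ge1}\int\frac{(2s)^j}{j!}\bigl|\E[e^{-sr^2}r^jv^{\otimes j}]\bigr|^2\,d\omega .
\end{gather*}
The second form comes from expanding $e^{2srr'H_v}$. Write $\Psi_j(r,v)$ for its $j$-th term. Then $\Psi(1,v)=\E\phi(H_v)$, and
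\begin{equation}\label{eq:split}
\cL_\infty(u)=\E_\pi D+\lambda\Psi(r,v)+\lambda\Xi(r)\qquad\text{if }u=rv\text{ with }|v|=1 .
\end{equation}
We use Schur's bound for the pointwise product of kernels:
\begin{equation}\label{eq:schur}
\|H_v\circ H_\psi\|_{\op}\le\|H_v\|_{\op}\,\sup|\psi|^2 .
\end{equation}
It follows from $\ip g{(H_v\circ H_\psi)g}=\sum_i\ip{g\psi_i}{H_v\,g\psi_i}$. We also fix a partition of $\cX$ into countably many \emph{cells} of probability at most $1/k$, which exists by the assumption on atoms. A \emph{splitting} of $v$ is a decomposition $v=v_1+v_2$ with $v_1=\Pi v$ for a fixed orthogonal projection $\Pi$ of $\ell^2$. For a splitting, $H_v=H_{v_1}+H_{v_2}$ and $|\E_\pi H_{v_2}|\le\E|v_2|^2$.

\begin{lemma}[Competitors]\label{lem:pad}
For bounded $r\ge0$ and $|v|\le1$ there is $\tilde u:\cX\to\ell^2$ with $|\tilde u|=r$ and
\[
\inf\cL\le\cL_\infty(\tilde u)\le2\E r^2-2\E_\pi[rr'H_v]+\lambda\Psi(r,v)+\lambda\Xi(r)+\eta .
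\]
\end{lemma}
\begin{proof}
Assign orthonormal vectors to the cells, let $b(x)$ be the vector of the cell of $x$, and put $\tilde u=r\,(v,\sqrt{1-|v|^2}\,b)$. Then $H_{\tilde u}\ge rr'H_v$ pointwise, with equality unless the two views share a cell. Independent views share a cell with probability at most $1/k$, and $0\le\kappa\le1$. This gives the second inequality. For the first, put $f=\Gamma\tilde u$, where $\Gamma$ has $k$ rows of iid standard Gaussians. For each $\theta$, the process $\ip\theta f$ is centered Gaussian with covariance $H_{\tilde u}$. Hence $\E_\Gamma\cL(f)=\cL_\infty(\tilde u)$.
\end{proof}

\begin{lemma}[Four inequalities]\label{lem:four}
For $r\ge0$ and $|v|\le1$:
\begin{enumerate}[label=(\alph*)]
\item $\Psi(r,v)\ge\Psi(r,v_1)+\Psi(r,v_2)$ for every splitting;
\item $|\Psi(r,v)^{1/2}-\Psi(1,v)^{1/2}|\le C\sigma\|H_v\|_{\op}^{1/2}$, and the same holds with $\Psi_1$ in place of $\Psi$;
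\item $\sigma^4\le C\,\Xi(r)$;
\item $\|H_v\|^2\le C(\Psi(r,v)+\Xi(r))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $j\ge1$, the projections $\Pi^{\otimes j}$ and $(I-\Pi)^{\otimes j}$ have orthogonal ranges.

(b) By \eqref{eq:schur}, $|\E[g\,v^{\otimes j}]|^2\le\|H_v\|_{\op}\|g\|^2$ for $j\ge1$. By the triangle inequality, the square of the left side of (b) is at most
\[
\|H_v\|_{\op}\,\E\int\sum_{j\ge0}\frac{(2s)^j}{j!}\bigl(e^{-sr^2}r^j-e^{-s}\bigr)^2d\omega
=\|H_v\|_{\op}\,\E\bigl[2-2\kappa((r-1)^2)\bigr]\le C\sigma^2\|H_v\|_{\op}.
\]

(c) Fix disjoint compact intervals $I_1<I_2$ in $(0,\infty)$ of positive $\omega$-mass. Choose $s_i\in I_i$ with $|\zeta(s_i)|\le C\|\zeta\|_\omega$. With $y=1-r^2\le1$,
\[
\frac{e^{s_2}\zeta(s_2)}{s_2}-\frac{e^{s_1}\zeta(s_1)}{s_1}
=\E\int_0^y(e^{s_2x}-e^{s_1x})\,dx\ge c\,\E\min(1,y^2)\ge c\sigma^2 .
\]

(d) By \eqref{eq:phi} and (b), $\phi_2\|H_v\|^2\le2\Psi(r,v)+C\sigma^2\|H_v\|$. Apply Young's inequality and (c).
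\end{proof}

\begin{lemma}[Trimming]\label{lem:trim}
Let $|v|\le1$, and suppose $\lambda\Psi(1,v)\le3$ or $\lambda(\Psi(r,v)+\Xi(r))\le3$. Then $v$ has a splitting with
\[
\E|v_2|^2\le C\sigma^{2/3},\qquad\lambda|\Psi(r,v_1)-\Psi(1,v_1)|\le C\sigma^{2/3}.
\]
\end{lemma}
\begin{proof}
If $\sigma=0$, take $v_1=v$. Otherwise put $\vartheta=\lambda^{-1}\sigma^{-2/3}$, and let $v_2$ be the projection of $v$ onto the eigenvectors of $\Sigma(v)$ with eigenvalue above $\vartheta$. Either hypothesis gives $\lambda\|H_v\|^2\le C$, so $\E|v_2|^2\le\|H_v\|^2/\vartheta\le C\sigma^{2/3}$. Since $\|H_{v_1}\|_{\op}\le\vartheta$, Lemma~\ref{lem:four}(b) shows that $(\lambda\Psi(r,v_1))^{1/2}$ and $(\lambda\Psi(1,v_1))^{1/2}$ differ by at most $C\sigma^{2/3}$. One of them is at most $\sqrt3$ by Lemma~\ref{lem:four}(a), and $\sigma\le1$.
\end{proof}

\subsection{One kernel (Theorem~\ref{thm:kernel})}
\emph{The limit kernel.} On $[-1,1]$ we have $\phi''\ge4\kappa''(4)>0$. The map $(v,\tilde v)/\sqrt2$ has kernel $(H_v+H_{\tilde v})/2$, so
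\[
\ell_\lambda\le\tfrac12J_\lambda(v)+\tfrac12J_\lambda(\tilde v)-c\lambda\|H_v-H_{\tilde v}\|^2 .
\]
The kernels of a minimizing sequence are therefore Cauchy. Their limit $K^\star$ satisfies
\begin{equation}\label{eq:growth}
J_\lambda(v)\ge\ell_\lambda+c\lambda\|H_v-K^\star\|^2\qquad\text{for all }|v|\le1 ,
\end{equation}
and $\lambda\|K^\star\|^2\le2/\phi_2$ by \eqref{eq:phi}. Lemma~\ref{lem:pad} with $r=1$ gives $\inf\cL\le\ell_\lambda+\eta$.

\emph{The lower bound.} Let $u=f/\sqrt k=rv$ with $v=\hat f$. By \eqref{eq:wide} it suffices to prove \eqref{eq:main} for $\cL_\infty(u)$. Lemma~\ref{lem:four}(d) gives $\lambda\|K_f\|^2\le C\cL_\infty(u)$. If $\cL_\infty(u)\ge3$, then $\cL_\infty(u)-\ell_\lambda\ge\cL_\infty(u)/3\ge c\lambda\|K_f-K^\star\|^2$, as required.

Otherwise take the splitting of Lemma~\ref{lem:trim}. Pointwise,
\[
D\ge rr'(2-2H_v)\ge2-2H_v-4\rho-4\rho' .
\]
Hence $\E_\pi D\ge2-2\E_\pi H_{v_1}-C\sigma^{2/3}$. With \eqref{eq:split} and Lemma~\ref{lem:four}(a),
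\[
\cL_\infty(u)\ge J_\lambda(v_1)+\lambda\bigl[\Psi(r,v_2)+\tfrac12\Xi(r)\bigr]+\bigl[\tfrac12\lambda\Xi(r)-C\sigma^{2/3}\bigr].
\]
The first term is at least $\ell_\lambda+c\lambda\|H_{v_1}-K^\star\|^2$ by \eqref{eq:growth}. The second is at least $c\lambda\|H_{v_2}\|^2$ by Lemma~\ref{lem:four}(d). The third is at least $c\lambda\sigma^4-C\sigma^{2/3}\ge-C\lambda^{-1/5}$ by Lemma~\ref{lem:four}(c). Since $K_f=H_{v_1}+H_{v_2}$, this proves \eqref{eq:main}.

\emph{The size of the limit.} Let $J_\lambda(v)\le3$, and split $v$ so that $v_2$ is its component along $\E v$. Then $\E v_1=0$ and $\E|v_2|^2\le\|H_v\|_{\op}\le C\lambda^{-1/2}$. Also $\|H_{v_1}\|\le\|H_v^c\|$, because $v_1$ is a projection of $v-\E v$. By Lemma~\ref{lem:four}(a) and \eqref{eq:phi},
\[
\ell_{2\lambda}\le J_\lambda(v_1)+\lambda\E\phi(H_{v_1})\le J_\lambda(v)+C\lambda^{-1/2}+\lambda\|H_v^c\|^2 .
\]
Let $v$ run through a minimizing sequence. \qed

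\subsection{The radial force}
For $a=r^2$ with values in $[0,B]$, put $F(y)=\int se^{-sy}\zeta(s)\,d\omega$. Up to a factor of two, $F(a)$ is the negative gradient of $\Xi$ with respect to $a$. Write $F_+$ and $F_-$ for the positive and negative parts of $F$.

\begin{lemma}[No spurious radial equilibria]\label{lem:radial}
$\Xi(r)^{3/4}\le C\bigl(\|F_+(a)\one_{a<B}\|+\|aF_-(a)\|\bigr)$.
\end{lemma}
\begin{proof}
We may assume $\nu:=\|\zeta\|_\omega>0$. By Cauchy--Schwarz, $|F|\le C\nu$. We first show that
\begin{equation}\label{eq:descartes}
\max\bigl(|F(y)|,-F'(y)\bigr)\ge c_0\nu\qquad\text{for all }y\in[0,B],
\end{equation}
with $c_0=c_0(w,B)>0$. We can write
\[
e^s\zeta(s)=\alpha s+\int\frac{e^{sx}-1-sx}{x^2}\,\chi(dx),
\]
where $\alpha=\E(1-a)$ and $\chi$ is the law of $1-a$ weighted by $x^2$. The integrand, read as $s^2/2$ at $x=0$, lies in $[0,s^2e^s/2]$. So $\nu\le C(|\alpha|+|\chi|)$, where $|\chi|$ is the total mass.

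Consider all pairs $(\alpha,\chi)$ with $\chi$ a nonnegative measure on $[1-B,1]$ and $|\alpha|+|\chi|=1$, and define $\zeta$ and $F$ by the same formulas. These pairs form a weakly compact set, and $F(y)$ and $F'(y)$ are jointly continuous in $(\alpha,\chi,y)$. For each pair, $e^s\zeta(s)$ vanishes at $0$ and is either strictly convex or linear and nonzero. So $\zeta$ has at most one positive zero, and by the assumption on $\omega$ it is not $\omega$-almost everywhere zero on $(0,\infty)$. If $F(y)=0$, then $\zeta$ takes both signs, so it has the sign of $s-s_0$ for some $s_0>0$. Then
\[
F'(y)=F'(y)+s_0F(y)=-\int s(s-s_0)e^{-sy}\zeta(s)\,d\omega<0 .
\]
Thus $\max(|F|,-F')$ is positive on a compact set. Homogeneity in $(\alpha,\chi)$ gives \eqref{eq:descartes}.

By \eqref{eq:descartes} there is $a_*\in[0,B]$ with $F>0$ on $[0,a_*)$ and $F<0$ on $(a_*,B]$. For each $y$, either $|F(y)|\ge c_0\nu$, or $|F|$ decreases at rate at least $c_0\nu$ all the way from $y$ to $a_*$. In both cases
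\begin{equation}\label{eq:force}
|F(y)|\ge c\nu|y-a_*|,\qquad\int_y^{a_*}F\le C|F(y)|\,|y-a_*| .
\end{equation}
Put $I=\E[|F(a)|\,|a-a_*|]$ and $d=\|a-a_*\|+\nu^{1/2}$. The function $U(y)=\int e^{-sy}\zeta\,d\omega$ has $U'=-F$, so $a_*$ minimizes it on $[0,B]$. Hence
\[
\nu^2=\E U(a)-U(1)\le\E U(a)-U(a_*)\le CI .
\]
Also $I\ge c\nu\|a-a_*\|^2$ by \eqref{eq:force}. Together these give $I\ge c\nu d^2$.

Let $R$ be the sum of the two norms in the statement. If $a_*\ge1/2$, then $F(a)<0$ forces $a\ge1/2$, and Cauchy--Schwarz gives $I\le CRd$. If $a_*<1/2$, then $I\le CR$, because $a-a_*\le a$. In that case Lemma~\ref{lem:four}(c) gives $1/2\le\|a-a_*\|+\|a-1\|\le Cd$, so again $I\le CRd$. Therefore $R\ge c\nu d\ge c\nu^{3/2}$.
\end{proof}

\subsection{Local minima (Theorem~\ref{thm:local})}
Let $u=f/\sqrt k$ and $K=H_u$, so that $a\le B$. Define a kernel, a function and an operator by
\[
W=-\kappa'(D),\qquad m=1-\lambda\kappa'(1+a)-\lambda\E'W,\qquad M=m-T+\lambda W .
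\]
Operators act coordinatewise on vector-valued maps. Define $M_k$ in the same way, with $\kappa_k'(D)$ and $\bar\kappa_k'(a)$ in place of $\kappa'(D)$ and $\kappa'(1+a)$. By \eqref{eq:compare}, $M_k-M$ has norm at most $C\eta$ on $L^2$ and on $L^\infty$. Expanding the exponential gives
\begin{equation}\label{eq:W}
W=\sum_{j\ge0}W_j,\qquad W_j=\int s\,\frac{(2s)^j}{j!}\,e^{-sa}e^{-sa'}\ip u{u'}^j\,d\omega ,
\end{equation}
and each $W_j$ is a positive semidefinite kernel.

\emph{Step 1: the optimality conditions.} By \eqref{eq:finitek}, the derivative of the loss in a bounded direction $g$ of $u$ is $4\ip g{M_ku}$. The set $\mathcal F_B$ is convex and is defined pointwise. Hence, almost everywhere, $-M_ku$ lies in the normal cone of the ball at $u$:
\begin{equation}\label{eq:first}
(M_k+\beta)u=0,\qquad0\le\beta\le C\lambda,\qquad\beta=0\text{ on }\{a<B\}.
\end{equation}
Let $g$ be bounded with $g(x)\perp u(x)$ for all $x$. The curve $(u+\tau g)(1+\tau^2|g|^2/B)^{-1/2}$ stays in the ball, and the loss has zero derivative along it at $\tau=0$. Half the coefficient of $\tau^2$ is
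\begin{equation}\label{eq:hess}
\ip g{(M_k+\beta)g}+\lambda\,\E\bigl[\kappa_k''(D)\ip{u-u'}{g-g'}^2\bigr],
\end{equation}
so this quantity is nonnegative. Let $\gamma$ be a bounded scalar function, let $P=I-\hat f\hat f^\top$, and take $g_i=\gamma Pe_i$ for the standard basis $e_1,\dots,e_k$. For any two views,
\[
\frac1k\sum_i\ip{g_i}{g_i'}=\gamma\gamma'\,\frac{k-2+\ip{\hat f}{\hat f'}^2}{k},\qquad
\frac1k\sum_i\ip{u-u'}{g_i-g_i'}^2\le\frac Ck(\gamma^2+\gamma'^2).
\]
The multiplication part and the integral part of $M_k+\beta$ are bounded by $C\lambda$, and $\E_\pi|\gamma\gamma'|\le\|\gamma\|^2$. So the average of \eqref{eq:hess} over $i$ is within $C\eta\|\gamma\|^2$ of $\ip\gamma{(M_k+\beta)\gamma}$. Therefore
\begin{equation}\label{eq:second}
M+\beta\succeq-C\eta\quad\text{on }L^2(\mu).
\end{equation}
For a measurable set $E$, apply \eqref{eq:second} to the indicator of $E$ intersected with each cell, and sum over the cells. The terms from $-T$ are nonpositive. The terms from $\lambda W$ sum to at most $C\eta\,\mu(E)$. Since $E$ is arbitrary,
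\begin{equation}\label{eq:mpos}
m+\beta\ge-C\eta\quad\text{almost everywhere}.
\end{equation}

\emph{Step 2: no direction is large.} For a unit vector $b\in\R^k$ put $u_b=\ip ub$. By \eqref{eq:first}, $\ip{u_b}{(M_k+\beta)u_b}=0$. With \eqref{eq:mpos} and $\|T\|_{\op}\le1$ this gives $\lambda\ip{u_b}{Wu_b}\le C\|u_b\|^2$. On the other hand,
\[
\ip{u_b}{Wu_b}\ge\ip{u_b}{W_1u_b}=\int2s^2\bigl|\E[e^{-sa}u_bu]\bigr|^2d\omega\ge\|u_b\|^4\int2s^2e^{-2sB}\,d\omega .
\]
Hence
\begin{equation}\label{eq:op}
\|K\|_{\op}=\max_b\|u_b\|^2\le C/\lambda .
\end{equation}

\emph{Step 3: the norms concentrate.} By \eqref{eq:W}, $W-W_0$ is the pointwise product of $K$ with a Gram kernel whose diagonal is at most $\int2s^2d\omega$. Likewise $W$ is a Gram kernel with diagonal $\int s\,d\omega$. By \eqref{eq:schur} and \eqref{eq:op}, both $W-W_0$ and $W\circ K$ have operator norm at most $C/\lambda$. Applying them to the constant function shows that
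\[
y_1=\lambda\,\E'[W-W_0]\quad\text{and}\quad y_2=\lambda\,\E'[W\circ K]\qquad\text{satisfy}\qquad\|y_1\|+\|y_2\|\le C .
\]
By the definitions, $\lambda F(a)=1-m-y_1$. On $\{a<B\}$ we have $\beta=0$, so \eqref{eq:mpos} gives $\lambda F_+(a)\le C+|y_1|$ there. The pointwise inner product of \eqref{eq:first} with $u$ gives $a(m+\beta)\le C+|y_2|$. Since $\beta\ge0$, it follows that $\lambda aF_-(a)\le C(1+|y_1|+|y_2|)$. Lemmas~\ref{lem:radial} and~\ref{lem:four}(c) now give
\begin{equation}\label{eq:thin}
\Xi(r)\le C\lambda^{-4/3},\qquad\sigma\le C\lambda^{-1/3}.
\end{equation}

\emph{Step 4: comparison at equal norms.} Let $\tilde u:\cX\to\ell^2$ satisfy $|\tilde u|=|u|$. Convexity of $\kappa$ gives
\begin{align*}
\cL_\infty(\tilde u)-\cL_\infty(u)&\ge-2\E_\pi[H_{\tilde u}-K]+2\lambda\E[W\circ(H_{\tilde u}-K)]\\
&=2\ip{\tilde u}{(M+\beta)\tilde u}-2\ip u{(M+\beta)u}\ \ge\ -C\eta .
\end{align*}
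The equality holds because the terms containing $m+\beta$ cancel. The last inequality uses \eqref{eq:second} and \eqref{eq:first}.

Take $|v|\le1$ with $J_\lambda(v)\le\ell_\lambda+\eta\le3$. Split it by Lemma~\ref{lem:trim}, and let $\tilde u$ be the map that Lemma~\ref{lem:pad} builds from $r$ and $v_1$. Since $|r-1|\le C\rho$ and $\Psi(1,v_1)\le\Psi(1,v)$,
\[
\cL_\infty(\tilde u)\le J_\lambda(v)+C\sigma^{2/3}+\lambda\Xi(r)+\eta\le\ell_\lambda+C\lambda^{-2/9}+2\eta .
\]
Thus $\cL(f)\le\ell_\lambda+C\delta$. Theorem~\ref{thm:kernel} gives $\eps(f)\le C\delta$ and $\lambda\|K_f-K^\star\|^2\le C\delta$.

Finally, $\E|u-\hat f|^2\le C\sigma^2$. By \eqref{eq:op} and \eqref{eq:thin},
\[
\|K-K_f\|\le C\sigma\|K\|_{\op}^{1/2}+C\sigma^2\le C\lambda^{-2/3}.
\]
So $K=H_f/k$ also satisfies $\lambda\|K-K^\star\|^2\le C\delta$. The bound on $\CKA(f_1,f_2)$ follows as in the proof of Corollary~\ref{cor:cka}. \qed

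\subsection{The limit kernel (Theorem~\ref{thm:pmi})}
Put $K_0=(t-1)/(\phi_2\lambda)$, $H=K_f$ and $d=\|H-K_0\|$. We have $\Lambda\ge1$, $0\le t\le\Lambda$ and $\E't=1$. Hence $\E'(t-1)^2\le\E't^2\le\Lambda$. Also $\|K_0\|_{\op}\le C/\lambda$, since $t-1$ is the kernel of $T$ on centered functions.

\emph{The best constant norm.} For $\lambda\ge C$, the intermediate value theorem gives $a_0\in(1/2,1)$ such that
\[
\lambda\int se^{-sa_0}\zeta_0\,d\omega=1,\qquad\zeta_0(s)=e^{-sa_0}-e^{-s}.
\]
Since $(1-a_0)se^{-s}\le\zeta_0\le(1-a_0)s$, we have $c\le\lambda(1-a_0)\le C$. Put
\[
L_0=2a_0+\lambda\|\zeta_0\|_\omega^2-\phi_2\lambda\|K_0\|^2 .
\]

\emph{Upper bound.} Apply Lemma~\ref{lem:pad} with $r^2=a_0$ and $v(x)=(q_x-1)/\sqrt{\phi_2\lambda a_0}$. Here $|v|\le1$ because $\lambda\ge C\Lambda$, and $rr'H_v=K_0$. We have $\E K_0=0$, $\E_\pi K_0=\phi_2\lambda\|K_0\|^2$ and $|K_0|\le C\Lambda/\lambda$. Taylor's theorem, with $\phi_2=2\kappa''(2)$, gives $\Psi(r,v)\le(\phi_2+C\Lambda/\lambda)\|K_0\|^2$. Hence
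\begin{equation}\label{eq:upper}
\inf\cL\le L_0+C\Lambda\|K_0\|^2+\eta .
\end{equation}

\emph{Lower bound: the norms.} From here on, $r$, $a$, $\zeta$ and $\sigma$ belong to $u=f/\sqrt k$. The function $U_0(y)=\lambda\int e^{-sy}\zeta_0\,d\omega$ is convex on $[0,\infty)$. It satisfies $0\le U_0\le C$, $U_0'(a_0)=-1$, and $U_0''\ge c$ on $[0,4]$. Fix a constant $B_0\ge4+\sup U_0$ and put $V(y)=\min(y,B_0)+U_0(y)$. Then $V(y)-V(a_0)\ge c\min(1,(y-a_0)^2)$ for all $y\ge0$. Expanding $\|\zeta\|_\omega^2$ around $\zeta_0$ gives
\[
2\E\min(a,B_0)+\lambda\Xi(r)=2a_0+\lambda\|\zeta_0\|_\omega^2+2\E[V(a)-V(a_0)]+\lambda\|\zeta-\zeta_0\|_\omega^2 .
\]
Here $\E[V(a)-V(a_0)]\ge c\sigma^2-C\lambda^{-2}$. Lemma~\ref{lem:four}(c) gives $\sigma^2\le C\|\zeta-\zeta_0\|_\omega+C/\lambda$. Multiplying by $\lambda\sigma^2$ and using Young's inequality, we get $\lambda\sigma^4\le C\lambda\|\zeta-\zeta_0\|_\omega^2+C\sigma^2$. Therefore
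\begin{equation}\label{eq:norms}
2\E\min(a,B_0)+\lambda\Xi(r)\ge2a_0+\lambda\|\zeta_0\|_\omega^2+c(\sigma^2+\lambda\sigma^4)-C\lambda^{-2}.
\end{equation}

\emph{Lower bound: the directions.} Let $\bar r=\min(r,\sqrt{B_0})$. Projection onto a ball is a contraction, so $\E_\pi D\ge2\E\bar r^2-2\E[t\bar r\bar r'H]$. We have $|\bar r\bar r'-1|\le C(\rho+\rho')$, and $\E[t\rho|H|]\le\sqrt\Lambda\,\sigma\|H\|$ by Cauchy--Schwarz. Thus
\begin{equation}\label{eq:align}
\E_\pi D\ge2\E\min(a,B_0)-2\E[(t-1)H]-2|\E\hat f|^2-C\sqrt\Lambda\,\sigma\|H\| .
\end{equation}
Since $\Psi_1(1,\hat f)=\phi_1|\E\hat f|^2$, Lemma~\ref{lem:four}(b) gives, for $\lambda\ge C$,
\begin{equation}\label{eq:mean}
2|\E\hat f|^2\le\lambda\Psi_1(r,\hat f)+C\sigma\|H\| .
\end{equation}
Next, $\Psi_2(r,\hat f)=\E[\gamma H^2]$, where $\gamma=2aa'\kappa''(a+a')$. This weight lies in $[0,1]$, satisfies $|\gamma-\phi_2|\le C(\rho+\rho')$, and is at least $c$ where $\rho,\rho'\le1/2$. Pointwise,
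\[
\lambda\gamma H^2-2(t-1)H=\lambda\gamma(H-K_0)^2-\phi_2\lambda K_0^2+\lambda(\gamma-\phi_2)K_0(2H-K_0).
\]
By Cauchy--Schwarz, the mean of the last term is at most $C\sqrt\Lambda\,\sigma(\|H\|+\|K_0\|)$ in absolute value. Insert this, \eqref{eq:norms}, \eqref{eq:align} and \eqref{eq:mean} into \eqref{eq:split}, and use $\Psi\ge\Psi_1+\Psi_2$:
\begin{equation}\label{eq:lower}
\cL_\infty(u)\ge L_0+c\,\mathcal N-C\sqrt\Lambda\,\sigma(d+\|K_0\|)-C\lambda^{-2},\qquad
\mathcal N=\sigma^2+\lambda\sigma^4+\lambda\E[\gamma(H-K_0)^2].
\end{equation}

\emph{Conclusion.} The set $\{\rho>1/2\}$ has probability at most $4\sigma^2$. For every view, $\E'H^2\le\|H\|_{\op}\le d+C/\lambda$ and $\E'K_0^2\le C\Lambda/\lambda^2\le C/\lambda$. Hence
\[
\lambda d^2\le C\lambda\E[\gamma(H-K_0)^2]+C\sigma^2(\lambda d+1),
\]
and Young's inequality gives $\lambda d^2\le C\mathcal N$. By Young's inequality again, the third term of \eqref{eq:lower} is at most $c\sigma^2/2+C\Lambda d^2+C\Lambda\|K_0\|^2$ in absolute value. When $\lambda/\Lambda$ exceeds a large enough constant, the first two of these are absorbed by $c\,\mathcal N$, and
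\[
\cL_\infty(u)\ge L_0+c\lambda d^2-C\Lambda\|K_0\|^2-C\lambda^{-2}.
\]
With \eqref{eq:wide} and \eqref{eq:upper}, this gives $\lambda d^2\le C(\eps(f)+\Lambda\|K_0\|^2+\lambda^{-2}+\eta)$. Multiplying by $\phi_2^2\lambda$ proves the theorem. \qed

\end{document}
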